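# What Can Be Computed from the Universal Distribution When "Undefined" Output Is Normalized Away

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal monotone machine with random input may fall silent at any point. Solomonoff's normalization removes this "undefined" outcome one bit at a time and leaves a probability measure $P'$ on infinite sequences. Call a sequence $A$ *reachable* if a sample from $P'$ computes $A$ with positive probability.

For every universal machine we prove

$$e_A(n)\to0\text{ at a rate computable from the halting problem}\ \Longrightarrow\ A\text{ is reachable}\ \Longrightarrow\ e_A(n)\to0 .$$

Here $e_A(n)$ is the probability that the unnormalized machine, having printed the first $n$ bits of $A$, ever prints a wrong one. The condition on the rate cannot simply be dropped.

Every reachable sequence is $K$-trivial, but the converse fails. There is also a reachable computably enumerable set such that each individual sequence computing it has $P'$-probability zero. So, unlike $M$ itself, the normalized distribution can compute a sequence that it cannot print.

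## Introduction:

Let $M$ be a universal monotone machine whose input is a sequence of fair coin flips. Let $P(x)$ be the probability that its output begins with the binary string $x$. After printing $x$, the machine prints nothing more with probability $P(u|x)=1-(P(x0)+P(x1))/P(x)$. Solomonoff divides this probability out at every bit:

$$P'(x)=N(x)P(x),\qquad N(x)=\prod_{y\text{ a proper prefix of }x}\frac1{1-P(u|y)}. \tag{1}$$

He showed (Sol 08) that $\ln N$ has bounded expectation when the data come from a computable source.

Now $P'$ is itself a source, though not a computable one. What can we compute from a sequence drawn from it?

For a probabilistic machine the answer is classical: a sequence computed with positive probability is computable (LMSS 56, Sa 63). Normalization can change this. Consider a machine whose $i$th bit is 0 with probability $2^{-i-1}$, is 1 with probability $1/2$ if program $i$ halts, and is otherwise undefined. Its normalization prints the halting sequence with positive probability. The universal machine simulates this machine along with all others, and we ask how much of that power survives in the mixture.

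## Section I

Write $A_n$ for the first $n$ bits of $A$, and $\bar A_n$ for $A_n$ with its last bit flipped. The symbols $\preceq$ and $\prec$ denote the prefix relation. Sets are identified with their characteristic sequences.

We call $A$ *reachable* if $P'\{X: X\text{ computes }A\}>0$. Put

$$e_A(n)=\frac1{P(A_n)}\sum_{i>n}P(\bar A_i). \tag{2}$$

For noncomputable $A$, the number $1-e_A(n)$ is the probability, given $A_n$, that the output becomes undefined before any wrong bit is printed.

**Theorem 1.** *If $A$ is reachable, then $e_A(n)\to0$ and $A$ is $K$-trivial.*

**Theorem 2.** *Suppose there is a function $g$, computable from the halting problem, such that $e_A(n)\le2^{-k}$ whenever $n\ge g(k)$. Then $A$ is reachable.*

We first collect some standard facts.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when this holds both ways. "Enumerable" means computably approximable from below, and "c.e." means computably enumerable. $P_t(x)$ is the probability that $x$ is printed within $t$ steps. For a semimeasure $\nu$ and a set of strings $W$, let $\nu(W)$ be the sum of $\nu$ over the minimal members of $W$. Thus $P(W)$ is the probability that the output has a prefix in $W$. The same probability, given that the output begins with $x$, is $P(W|x)$.

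Let $K$ be prefix complexity and $m=2^{-K}$. Every enumerable semimeasure is $\lesssim P$, and every enumerable summable function $w\ge0$ is $\lesssim m$ (LV 97). Put $\hat w(x)=\sum_{y\succeq x}w(y)$. Then $\hat m\lesssim P$.

A Turing reduction is a computable monotone map $\Phi$ on strings with $|\Phi(y)|\le|y|$. For each such map,

$$P(\{y:\Phi(y)\succeq x\})\lesssim P(x). \tag{3}$$

Let $m_t$ be the stage-$t$ approximation to $m$. Define

$$\Omega_t=\sum_{i<t}m_t(i),\qquad \Omega=\lim_t\Omega_t,\qquad d_t=\Omega_{t+1}-\Omega_t,\qquad r_n=\Omega-\Omega_n .$$

We have $\sum_{i\ge n}m(i)\le r_n$ and $d_t\lesssim m(t)$. Hence

$$r_n\asymp\sum_{i\ge n}m(i)\asymp r_{n+1},\qquad\text{and}\qquad \sum_{t\ge n}w(t)\lesssim r_n\ \text{ for enumerable summable }w. \tag{4}$$

$A$ is *low for $K$* if $K(x)\le K^A(x)+O(1)$. In that case (4) also holds for $w$ enumerable with oracle $A$. Nies has shown that the following are equivalent (Ni 05; Ni 17, Section 2.3 and Theorem 4.3):

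- $A$ is low for $K$.
- $A$ is *$K$-trivial*, that is, $K(A_n)\le K(n)+O(1)$.
- $A$ has a computable approximation $A^t$ of finite total cost. Stage $t$ costs $\Omega_t-\Omega_p$ if $p<t$ is the least position at which $A^t$ differs from $A^{t-1}$.

**Proof of Theorem 1.** We need four lemmas. The first gives two properties of a typical sample.

**Lemma 1.** *(a) Fix a set of strings $W$. For $P'$-almost every $X$ with no prefix in $W$, we have $P(W|X_n)\to0$.*

*(b) For $P'$-almost every $X$ with infinitely many ones, $\hat m(X_n)/P(X_n)\to0$.*

*Proof.* Since $N$ never decreases along a sequence, $P(y)/P(x)\le P'(y)/P'(x)$ for $x\preceq y$. Part (a) now follows from Lévy's zero–one law for $P'$.

The function $x\mapsto\sum\{m(y):x\prec y0^\infty\}$ is an enumerable semimeasure. So for every eventually zero sequence $Z\succ x$,

$$P'(\{Z\}\mid x)\ge\lim_k\frac{P(Z_k)}{P(x)}\gtrsim\frac{\sum\{m(y):y0^\infty=Z\}}{P(x)} .$$

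Summing over $Z$ gives $P'(\text{eventually zero}\mid x)\gtrsim\hat m(x)/P(x)$. Lévy's law gives (b). ∎

**Lemma 2.** *Let $\Phi(X)=A$ and $W=\{y:\Phi(y)\not\prec A\}$. If $P(W|X_n)\to0$ and $\hat m(X_n)/P(X_n)\to0$, then $A$ is low for $K$.*

*Proof.* Fix $x_0\prec X$ such that $P(W|x)<1/4$ whenever $x_0\preceq x\prec X$. A *computation* is a pair $(\tau,q)$ such that the universal prefix oracle machine halts on program $q$ having read exactly the oracle bits $\tau$. The computations with $\tau\prec A$ satisfy $\sum2^{-|q|}\le1$.

Give each string $x\succeq x_0$ the following bins:

- a *main* bin, of capacity $P(x)$;
- a *spare* bin, of capacity $P(x)/4$;
- a bin $(x,\tau,q)$ for each computation, of capacity $2^{-|q|}P(x)/4$.

An *item* is a string $y\succeq x_0$ together with one chosen bin for each $x$ with $x_0\preceq x\preceq y$. The chosen bin is either the spare bin of $x$ or a bin $(x,\tau,q)$ with $\tau\preceq\Phi(y)$. The item's weight counts in all its chosen bins, and in the main bins of all these $x$.

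Start with all weights zero and visit every item infinitely often. On a visit at time $t$, raise the item's weight as far as the capacities permit, using $P_t$ in place of $P$. In the limit no bin is overfull. Also, every item lies in some full bin, since otherwise its weight would rise by a fixed amount infinitely often.

Let $w(y)$ be the total weight of the items with string $y$. Then $w$ is enumerable, $\sum w\le1$, and the main bin of $x$ holds $\hat w(x)$.

Let $x_0\preceq x\prec X$. We claim that the main bin of $x$ is not full. An item in it with $y\in W$ also lies in the main bin of a minimal member of $W$ extending $x$. Such items weigh at most $P(W|x)P(x)<P(x)/4$ in all. Every other item in it lies in the spare bin of $x$, or in a bin $(x,\tau,q)$ with $\tau\prec A$. These weigh at most $P(x)/2$. This proves the claim.

Since $\hat w\lesssim\hat m$, only finitely many $x\prec X$ have a full spare bin. Suppose each of them had a bin $(x,\tau,q)$ with $\tau\prec A$ that was not full. Then a long enough $y\prec X$ would carry an item lying in no full bin, which is impossible.

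So for some $x$, all bins $(x,\tau,q)$ with $\tau\prec A$ are full. For this $x$, let $v(z)$ be the total load of the bins $(x,\tau,q)$ over all computations with output $z$. Then $v$ is enumerable, $\sum v\le1$, and $v(z)\ge2^{-K^A(z)}P(x)/4$. Hence $2^{-K^A}\lesssim m$. ∎

**Lemma 3.** *If $e_A(n)\to0$, then $A$ is low for $K$. If $A$ is low for $K$, then*

$$P(\bar A_n)\asymp m(n),\qquad e_A(n)\asymp\frac{r_n}{P(A_n)}. \tag{5}$$

*Proof.* We have

$$\hat m(A_n)=\sum_{i\ge n}m(A_i)+\sum_{i>n}\hat m(\bar A_i)\lesssim\sum_{i>n}P(\bar A_i).$$

So the first claim is Lemma 2 with $X=A$ and $\Phi$ the identity.

Now let $A$ be low for $K$. The function $n\mapsto P(\bar A_n)$ is summable and enumerable with oracle $A$, so it is $\lesssim m(n)$. Conversely, $P(\bar A_n)\gtrsim2^{-K^A(\bar A_n)}\gtrsim m(n)$. Summing and using (4) gives (5). ∎

**Lemma 4.** *Let $A$ be low for $K$. Let $\ell$ be computable from $A$, with $\ell(t)\le t$ and $\ell(t)\to\infty$. Then for all large $n$,*

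$$\sum_{t:\ \ell(t)\ge n}d_t\ \ge\ r_n/4. \tag{6}$$

*Proof.* Suppose (6) fails for infinitely many $n$. Call $t$ *$i$-light* if some $n$ with $i\le n\le\ell(t)$ satisfies

$$\sum\{d_s:s\le t,\ \ell(s)\ge n\}\le(\Omega_{\ell(t)}-\Omega_n)/4 .$$

This is decidable from $A$. For each $i$, all large $t$ are $i$-light: take $n\ge i$ at which (6) fails.

Give $t$ the weight $d_t$. We claim that the $i$-light numbers up to $b$ weigh at most $(\Omega_b-\Omega_i)/4$, for each $b\geq i$. Take the largest of them, $t$, with its witness $n$. Remove all those $s$ that have $\ell(s)\ge n$. The weight removed is at most $(\Omega_{\ell(t)}-\Omega_n)/4$. The remaining numbers have $\ell(s)<n$, so repeating the step uses disjoint intervals $[n,\ell(t)]\subseteq[i,b]$. This proves the claim.

Let $S_0=\mathbb N$. Put $t$ in $S_{j+1}$ if $t\in S_j$ and $t$ is $i$-light, where $i$ begins the run of consecutive members of $S_j$ that contains $t$. By induction, $S_j$ is cofinite and weighs at most $4^{-j}$.

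Hence $w(t)=\sum_{j:\,t\in S_j}2^jd_t$ is summable and enumerable with oracle $A$. For each $j$ and all large $n$, we have $\sum_{t\ge n}w(t)\ge2^jr_n$. This contradicts (4). ∎

We can now prove the theorem. For computable $A$ it is immediate, because $P(A_n)$ is bounded away from zero.

Otherwise choose $\Phi$ and a rational $p>0$ with $P'\{X:\Phi(X)=A\}>p$. These $X$ are noncomputable, so they have infinitely many ones. By Lemmas 1 and 2, $A$ is low for $K$. By (5), it remains to show that $r_n/P(A_n)\to0$.

Let $P'_t$ be the probability measure obtained by normalizing $P_t(x)+2^{-t-|x|}$ bit by bit. It is rational-valued and computable, and $P'_t(x)\to P'(x)$. Put

$$B_t(x)=\sum_{s=|x|}^{t}d_sP'_s(x),\qquad B=\lim_tB_t .$$

Then $B=\hat w$ for the computable summable function $w(y)=d_{|y|}P'_{|y|}(y)$. So $B\lesssim\hat m$.

Fix a rational $\varepsilon>0$. By Lemma 1(b) there is a $k\ge1$ such that, with probability greater than $p$,

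$$\Phi(X)=A\quad\text{and}\quad B(X_i)<\varepsilon P(X_i)\ \text{ for all }i\ge k. \tag{7}$$

Call $y$ *clean at $t$* if $|y|\le t$ and $B_t(x)<\varepsilon P_t(x)$ for every $x\preceq y$ with $|x|\ge k$. Let $E_n$ be the set of minimal $y$ with $\Phi(y)\succeq A_n$. Let $\ell(t)$ be the largest $n\le t$ such that the members of $E_n$ clean at $t$ have $P'_t$-probability greater than $p$, or 0 if there is none. Prefixes of clean strings are clean, so this property passes from $n$ to all smaller numbers.

The function $\ell$ is computable from $A$. For fixed $n$, finitely many members of $E_n$ that are prefixes of sequences satisfying (7) already have $P'$-probability greater than $p$. They are clean at all large $t$. So $\ell(t)\to\infty$.

For $n\ge k$,

$$p\sum_{t:\ \ell(t)\ge n}d_t\ \le\ \sum_{y\in E_n}\ \sum_{t:\ y\text{ clean at }t}d_tP'_t(y)\ \le\ \varepsilon\sum_{y\in E_n}P(y)\ \le\ C\varepsilon P(A_n). \tag{8}$$

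The middle step holds because the inner sum, taken up to any stage $t$ at which $y$ is clean, is at most $B_t(y)<\varepsilon P(y)$. The last step is (3), so $C$ does not depend on $\varepsilon$.

From (6) and (8), $\limsup r_n/P(A_n)\le4C\varepsilon/p$. Since $\varepsilon$ was arbitrary, Theorem 1 is proved. ∎

**Proof of Theorem 2.** We arrange for the sample to contain arbitrarily late "time stamps", and read the approximation to $A$ at those times. The next lemma, proved in the appendix, supplies the stamps. Put $h_j=2^{3^j}$.

**Lemma 5.** *Let $b_1,b_2,\dots$ be positive rationals computable from the halting problem. There are an enumerable semimeasure $\nu$, uniformly decidable prefix-free sets $V_1,V_2,\dots$, and constants $C,L$ such that:*

*(i) $\nu(V_t)$, and $\nu(y)$ for $y\in V_t$, are rationals computable from $t$ and $y$.*

*(ii) For all $n,j\ge1$, $\ \nu\big(\bigcup_{t\ge n}V_t\big)\le b_j+C2^jh_jr_n$.*

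*(iii) With positive $P'$-probability, $X$ has infinitely many ones, has a prefix in $V_t$ for infinitely many $t$, and satisfies $P(y)\le L\nu(y)$ for each of its prefixes $y\in\bigcup_tV_t$.*

By Lemma 3, $A$ is low for $K$. By (5) and the hypothesis, there are $n_1<n_2<\cdots$, computable from the halting problem, with $2^jh_jr_n\le P(A_n)$ for $n\ge n_j$.

Apply Lemma 5 with $b_j=2^{-n_{j+1}}$, and put $V_{n,s}=V_n\cup\dots\cup V_s$. By (i), $\nu(V_{n,s})$ is a uniformly computable real. For $n_j\le n<n_{j+1}$ we have $b_j\le2^{-n}\lesssim P(A_n)$. So (ii) and (5) give a constant $C$ with

$$\nu(V_{n,s})<CP(A_n),\qquad P(\bar A_n)<Cr_n\qquad(1\le n\le s).$$

Take an approximation $A^t$ of finite cost. The inequalities above are strict. So we can compute an increasing $f$ such that $\alpha^s$, the first $s$ bits of $A^{f(s)}$, satisfies

$$\nu(V_{n,s})<CP_{f(s)}(\alpha^s_n),\qquad P_{f(s)}(\bar\alpha^s_n)<C(\Omega_{f(s)}-\Omega_n)\qquad(1\le n\le s). \tag{9}$$

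Let $D$ be the set of $s$ with $\alpha^s\not\prec\alpha^{s+1}$. For $s\in D$, let $p(s)$ be the least $n$ with $\alpha^s_n\ne\alpha^{s+1}_n$. Then $\alpha^s_{p(s)}=\bar\alpha^{s+1}_{p(s)}$, and (9) gives

$$\nu(V_{p(s),s})\le C^2(\Omega_{f(s+1)}-\Omega_{f(s)})+C^2(\Omega_{f(s)}-\Omega_{p(s)}).$$

The first differences telescope. The second difference is at most the cost of some stage in $(f(s),f(s+1)]$. Therefore

$$\sum_{s\in D}\nu(V_{p(s),s})<\infty. \tag{10}$$

Let $w(y)$ be $\nu(y)$ times the number of $s\in D$ for which $y$ is a minimal member of $V_{p(s),s}$. It is enumerable, and by (10) it is summable.

Take any $X$ satisfying (iii) and the conclusion of Lemma 1(b). Then $w(X_i)<P(X_i)/L$ for all large $i$, and each $w(X_i)$ is finite. By (iii), $X$ therefore has a prefix in $V_{p(s),s}$ for only finitely many $s\in D$.

Given $n$, use $X$ to find an $s\ge n$ such that $X$ has a prefix in $V_s$, and output $\alpha^s_n$. If this is not $A_n$, then some $s'\ge s$ in $D$ has $p(s')\le n$. In that case $X$ has a prefix in $V_{p(s'),s'}$. Since $s'\ge n$, this happens for only finitely many $n$. So $X$ computes $A$, and Theorem 2 is proved. ∎

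## Section 2: Some Consequences of the Criterion

The two theorems give an exact criterion when $e_A$ is nonincreasing up to a constant factor: such an $A$ is reachable if and only if $e_A(n)\to0$. For if $e_A(n)\to0$, the halting problem computes $A$ and $r_n/P(A_n)$. By (5) it can search for a point where $e_A$ is small, and this yields a rate.

The theorems also separate reachability from three nearby properties.

**Theorem 3.** *There are $K$-trivial c.e. sets $A$ of each of the following kinds.*

*(a) $A$ is reachable, but $P'(\{X\})=0$ for every $X$ that computes $A$.*

*(b) $e_A(n)$ is bounded away from zero, so $A$ is not reachable.*

*(c) $e_A(n)\to0$, but $A$ is not reachable.*

All three come from one family. Let $k_n$ be the least $k$ with $2^{-k}<r_n$.

**Lemma 6.** *Let $F$ be an enumerable function with positive integer values, $F(0)=1$ and $|F(k+1)-F(k)|\le1$. From a program for $F$ we can find a program enumerating a $K$-trivial set $A$ with*

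$$P(A_n)\asymp r_nF(k_n),\qquad e_A(n)\asymp1/F(k_n). \tag{11}$$

*Proof.* Let $F_s$ approximate $F$ from below, and put

$$\gamma(n,s)=2^{-n}+\max(\Omega_s-\Omega_n,0)+\max\{F_s(k)2^{-k}:k\le s,\ 2^{-k}<\Omega_s-\Omega_n\},$$

where an empty maximum is 0. This is at most 3, nonincreasing in $n$ and nondecreasing in $s$. Since $F(k)2^{-k}$ is nonincreasing, its limit is $\gamma(n)\asymp r_nF(k_n)$.

Start with $A^0=\emptyset$. An input of $M$ is *refuted* at stage $s$ if its output after $s$ steps branches to the left of $A^s$. A refuted input stays refuted.

At stage $s$, consider for each $n\le s$ the unrefuted inputs that have printed the first $2^{n+1}$ bits of $A^s$ within $s$ steps. Take the least $n$, if any, for which they have probability greater than $\gamma(n,s)$. Put a new number $p_s\in[2^n,2^{n+1})$ into $A^{s+1}$.

This refutes those inputs. So the values $\gamma(n,s)$, summed over all actions, total at most 1. In particular each $n$ acts fewer than $2^n$ times, and a new number is always available. An action costs at most $\gamma(n,s)+d_s$, so $A$ is $K$-trivial and (5) applies.

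For the upper bound, note that inputs which never print a wrong bit of $A$ are never refuted. Those among them that print at least $2^{n+1}$ bits therefore have probability at most $\gamma(n)$. By (5),

$$P(A_{2^{n+1}})\le\gamma(n)+O(r_n)\lesssim\gamma(n).$$

For $2^{n+1}\le i<2^{n+2}$ we have $r_i\asymp r_n$, by (4) and $m(2^{l+2})\asymp m(l)$. Hence $k_i=k_n+O(1)$, and $P(A_i)\lesssim\gamma(n)\asymp\gamma(i)$.

For the lower bound, put

$$\mu_s(x)=\gamma(|x|,s)\,[x\prec A^s]+\sum_{t<s}\gamma(p_t,t)\,[x\prec A^t].$$

The sum is over stages with an action, and brackets denote indicators. A prefix of $A^s$ that is not a prefix of $A^{s+1}$ is longer than $p_s$, so $\mu_s(x)$ never decreases with $s$. Each $\mu_s/4$ is a semimeasure. Hence $P(A_n)\gtrsim\lim_s\mu_s(A_n)\ge\gamma(n)$.

The second half of (11) follows from (5). ∎

*Proof of Theorem 3.* (a) Take $F(k)=k+1$. Then $e_A(n)\asymp1/\ln(e/r_n)$, and $A$ is reachable by Theorem 2.

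Suppose $\Phi(X)=A$ and $P'(\{X\})>0$. Then $X$ is reachable, and so it is low for $K$. Given $X_i$, the $P'$-probability of leaving $X$ at the next bit is at least $P(\bar X_{i+1})/P(X_i)\asymp m(i)/P(X_i)$. These numbers must have a finite sum.

Choose a strictly increasing $i(n)$, computable from $X$, with $\Phi(X_{i(n)})\succeq A_n$. Lowness gives $m(i(n))\gtrsim m(n)$, and (3) gives $P(X_{i(n)})\lesssim P(A_n)$. So $\sum m(n)/P(A_n)<\infty$. But by (4) and (11),

$$\sum_n\frac{m(n)}{P(A_n)}\gtrsim\sum_n\frac{r_n-r_{n+1}}{r_{n+1}\ln(e/r_{n+1})}\ge\int_0^\Omega\frac{dr}{r\ln(e/r)}=\infty .$$

(b) Take $F=1$ and use Theorem 1.

(c) Reachability is a $\Sigma^0_4$ property of a program enumerating $A$. It says that there are $\Phi$ and a rational $p>0$ such that for every $n$, some finite prefix-free set of strings $y$ with $\Phi(y)\succeq A_n$ has $P'$-probability greater than $p$. The last clause is c.e. in the halting problem.

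Cofiniteness is $\Sigma^0_3$-complete (So 87, Chapter IV). So every $\Pi^0_4$ statement can be put effectively in the form "all of the uniformly c.e. sets $U_0,U_1,\dots$ are cofinite". Using a pairing with $\langle0,0\rangle=0$, put

$$F^*(\langle l,i\rangle)=l+1+i\,[i\in U_l],\qquad F(k)=\min_i\big(F^*(i)+|k-i|\big).$$

The minimum is attained at some $i\le2k$, so $F$ satisfies the hypotheses of Lemma 6. The statement holds exactly when $F^*\to\infty$. That is equivalent to $F\to\infty$, and hence to $e_A(n)\to0$.

Thus $e_A(n)\to0$ is $\Pi^0_4$-hard on this family, and cannot be equivalent to reachability on it. By Theorem 1, some member has $e_A(n)\to0$ and is not reachable. ∎

Part (c) shows that Theorem 2 needs some hypothesis beyond convergence. We have not determined which sequences are reachable when $e_A(n)\to0$ with no rate computable from the halting problem.

How do these results fit with Solomonoff's bound on $\ln N$? On the set where $N$ stays below $k$, the measure $P'$ is at most $k$ times the distribution of the infinite outputs of $M$. Those outputs compute a given noncomputable sequence with probability zero. So $N\to\infty$ on almost every sample that computes the set in part (a). The expectation that he bounds for computable sources is unbounded when the source is $P'$.

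Earlier work on $P'$ concerns its computability (LH 15) or its predictions on given data. Lattimore, Hutter and Gavane showed that it predicts computable patterns on which $P$ can fail (LHG 11). Bauwens and Kuznetsov gave upper and lower bounds on its errors for such patterns (BK 26). They build on Andreev and Kumok's construction of a c.e. set along which $\sum m(A_n)/P(A_n)$ diverges (AK 14). We know of no published work on which sequences a sample from $P'$ computes.

Several ideas in the proofs come from the theory of $K$-triviality. The bins in Lemma 2 are related to the "hungry sets" of (HNS 07), where it is shown that a set computed by a sequence random relative to it is $K$-trivial. The decoding in Theorem 2 adapts (GMNT 17, Proposition 1.5), with a speed-up as in (Ni 17, Section 3). Lemma 6 adapts the "smart set" construction of (BGKNT 16) and (GMNT 17, Theorem 3.3 and Proposition 4.2). The random oracles in those papers are Martin-Löf random for the uniform measure.

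## Appendix: A Semimeasure That the Normalized Distribution Follows

Here we prove Lemma 5. The mass of $\nu$ waits at certain strings and sends a small part of itself ahead. When $\Omega_t$ has grown enough, the waiting mass steps aside and sends a fresh part ahead. Mass that waits forever is undefined output, so normalization pushes the sample into the last part sent.

**The schedule.** By the limit lemma we can compute powers of two $a_j(t)$, nonincreasing in $t$, with $a_0(t)=1$ and $a_{j+1}(t)\le a_j(t)/2$. We choose them to be eventually constant in $t$, with final value $a_j\le b_j$ for $j\ge1$.

Stage 0 *renews* every level $j\ge1$. At stage $t\ge1$, let $j(t)$ be the least $j\ge1$ for which one of the following holds:

- $a_j(t)\ne a_j(t-1)$;
- $\Omega_t-\Omega_{t'}>a_j(t-1)/h_j$, where $t'$ is the last earlier stage that renewed level $j$;
- $j=t$.

Stage $t$ renews all levels $j\ge j(t)$. By induction on $j$, level $j$ is renewed for a last time, at a stage $t_j\ge j$. Then

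$$t_j\le t_{j+1},\qquad a_j(t_j)=a_j,\qquad r_{t_j}\le a_j/h_j. \tag{12}$$

Put $t_0=0$.

Let $\beta_t=a_j(t-1)/(2^jh_j)$ with $j=j(t)$. For fixed $j$, the stages arising from each of the three conditions contribute at most $2^{-j}$ to $\sum\beta_t$. So (4) gives

$$\sum_{t\ge n}\beta_t\lesssim r_n. \tag{13}$$

**The semimeasure.** Certain strings become *sites*. A site $x$ has a *rank* and a mass $\nu(x)$, and is *open* when created. To *plant* mass $b$ at $x$ with rank $i$ at stage $t$ is to create the sites $x1^{2k}$ for all $k\ge0$, with rank $i+k$ and mass $b\,a_{i+k}(t)/a_i(t)$. The *reserve* of a site $x$ is $\nu(x)-\nu(x11)$.

Stage 0 plants mass 1 at the empty string with rank 0.

Stage $t\ge1$ closes every open site $x$ of rank at least $j(t)-1$. Of the strings $x0$ and $x10$ it takes the one with smaller $P_t$, preferring $x0$ in a tie. It plants the reserve of $x$ there with rank $j(t)-1$. The other string is *discarded* by $x$. Let $V_t$ be the set of sites of rank $j(t)$ created at stage $t$.

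The *nodes* are the sites $x$ and the strings $x1$, each $x1$ being created together with $x$. Put $\nu=0$ off the nodes, and $\nu(x1)=\nu(x10)+\nu(x11)$. The state of a string at a given stage is computable from the schedule and the history of its prefixes. So $\nu$ is an enumerable semimeasure. If $x$ is eventually closed, then

$$\nu(y)=\nu(y0)+\nu(y1)\quad\text{for }y=x\text{ and }y=x1. \tag{14}$$

After stage $t$, the open sites of rank at least $i$ have total reserve $a_i(t)$. This follows by induction, since stage $t$ replants total mass $a_{j(t)-1}(t)$ and leaves $a_i$ unchanged for $i<j(t)$.

Suppose stage $t$ renews level $j$, and let $R(j,t)$ be the set of sites of rank $j$ that it creates. Then:

- (A) $R(j,t)$ is prefix-free and has mass $a_j(t)$. If $t\ge1$, each of its members extends a member of $V_t$.
- (B) Every site created after $t$ and before the next renewal of level $j$ extends a member of $R(j,t)$.

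For (B), note that just after stage $t$ every open site of rank at least $j$ extends a member of $R(j,t)$. Until the next renewal of level $j$, only sites of rank at least $j$ are closed.

Since $V_t=R(j(t),t)$, part (i) of the lemma follows.

**Proof of (ii).** Fix $n$ and $j$. If $j(t)\le j$, then $\nu(V_t)\le2^jh_j\beta_t$. Let $t'$ be the last renewal of level $j$ before $n$. By (A) and (B), every member of $\bigcup_{t\ge n}V_t$ extends either a member of some $V_t$ with $t\ge n$ and $j(t)\le j$, or a member of $R(j,t')$.

The mass of $R(j,t')$ is $a_j(t')$. If this is the final value, it is at most $b_j$. Otherwise the next change in $a_j$ occurs at a stage $t\ge n$ with $j(t)\le j$, and $a_j(t')=a_j(t-1)\le2^jh_j\beta_t$. Now (13) gives (ii).

**The final tree.** Let $G_0$ consist of the empty string, and let $G_j=R(j,t_j)$ for $j\ge1$. Let $O_j$ be the set of sites of rank $j$ that are never closed. These are exactly the sites of rank $j$ created at stage $t_{j+1}$. Each extends a member of $G_j$, and

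$$\nu(G_j)=\nu(O_j)=a_j,\qquad G_{j+1}=\{x11:x\in O_j\},\qquad \nu(x11)=\nu(x)\frac{a_{j+1}}{a_j}\ \ (x\in O_j). \tag{15}$$

*Zone $j$* consists of the nodes that extend a member of $G_j$ but no member of $G_{j+1}$. They, and all nodes extending them, are created at stage $t_j$ or later. Every site of zone $j$ outside $O_j$ is eventually closed.

**Bad strings.** Let $L=2^k$, with $k\ge1$ to be chosen. Call $y$ *heavy* if $P(y)>L\nu(y)$ and $y$ is either a site, or $x1$ for an eventually closed site $x$. The *bad strings of class $j$* are:

1. the strings discarded by sites of zone $j$;
2. the strings $x0$ and $x10$ with $x\in O_{j-1}$, when $j\geq1$;
3. the heavy nodes of zone $j$ that have no heavy proper prefix.

We claim that, with $C$ independent of $j$ and $k$,

$$\sum\{P(y):y\text{ bad of class }j\}\le Ck^2r_{t_j}. \tag{16}$$

For a site $x$, let $v(x)$ be the supremum of $P_t(x0)+P_t(x10)$ over the stages $t$ that begin with $x$ open, plus $P(z)$ if $x$ discards $z$. This is enumerable. If $x$ discards $z$, the rule for choosing $z$ gives $v(x)\le3P(z)$. If $x$ is never closed, $v(x)=P(x0)+P(x10)$.

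The discarded strings, together with $x0$ and $x10$ for the sites never closed, form a prefix-free set. So $\sum v\le3$. Group the sites by their stage of creation and apply (4). This bounds the first two kinds by $O(r_{t_j})$.

The heavy nodes are c.e., uniformly in $k$. Let $H_t$ be the finite set of them found by stage $t$, listing only nodes already created. The increments $\delta^{(k)}_t$ of $P_t(H_t)$ are computable and sum to at most 1. Applying (4) to $\sum_k\delta_t^{(k)}/k^2$ gives $\sum_{t\ge n}\delta^{(k)}_t\lesssim k^2r_n$.

Suppose an output of $M$ extends a string $y$ of the third kind. All its heavy prefixes extend $y$, so none is created before stage $t_j$. The input is therefore first counted in $P_t(H_t)$ at a stage $t\ge t_j$. This proves (16).

We now choose $k$. By (15), the members of $G_i$ extending a heavy node $y$ of zone $j\le i$ have mass at most $\nu(y)a_i/a_j\le2^{-k}P(y)a_i/a_j$. By (12) and (16), the members of $G_i$ with a heavy prefix have mass at most

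$$a_i\,Ck^22^{-k}\Big(1+\sum_{j\ge1}1/h_j\Big).$$

Fix $k$ so that this is at most $a_i/2$ for all $i$. Let $G_i^*$ be the set of the remaining members of $G_i$.

**Proof of (iii).** Fix $0<c\le1$ with $c\nu\le P$, and put $\kappa=L/c$. Take a large $i$. Choose $z\in G_i^*$ with probability proportional to $\nu(z)$, and continue from $z$ according to $P'$. Call the resulting distribution $Q$. By (1), for $y\succeq z$,

$$Q(y)\le\frac2{ca_i}\cdot\frac{N(y)}{N(z)}\,P(y). \tag{17}$$

Stop this walk when it first leaves the nodes or meets a heavy node. It can stop only at a bad string of class at least $i$.

For $j\ge i$, consider the steps taken from nodes $y$ of zone $j$ before the walk stops or reaches $O_j$. Let $\Gamma_j$ be the sum of $-\ln(1-P(u|y))$ over these steps. By (14), the expected value of $\nu/P$ after such a step is

$$\frac{\nu(y0)+\nu(y1)}{P(y0)+P(y1)}=\frac{\nu(y)}{P(y)}\cdot\frac1{1-P(u|y)}\ \ge\ \frac{\nu(y)}{P(y)}-\frac1L\ln(1-P(u|y)).$$

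These steps are consecutive, and $0\le\nu/P\le1/c$. Summing over finitely many steps and passing to the limit gives $E_Q\Gamma_j\le\kappa$.

Call the walk *tame* if $\Gamma_j\le2^j$ for all $j\ge i$. By Markov's inequality, it fails to be tame with probability at most $\kappa2^{1-i}$.

From a site $x\in O_j$ that is not heavy to any of $x0$, $x10$, $x11$, the value of $N$ is multiplied by at most

$$P(x)/P(x11)\le\kappa\,a_j/a_{j+1}.$$

Suppose a tame walk meets $y$, where $y$ is bad of class $j$, or is a node of zone $j$ with no prefix in $O_j$. Then $N(y)/N(z)\le\exp(2^{j+1})\,\kappa^ja_i/a_j$, and (17) gives

$$Q(y)\le\frac2c\exp(2^{j+1})\,\kappa^j\,\frac{P(y)}{a_j}. \tag{18}$$

By (12), (16) and (18), the probability that the walk is tame and stops is at most a constant, independent of $i$, times

$$\sum_{j\ge i}\exp(2^{j+1})\,\kappa^j\,2^{-3^j}.$$

The series converges. So for large $i$ the walk is, with positive probability, tame and never stopped.

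Such a walk almost surely leaves each zone $j\geq i$. To see this, let $Y_n$ be the set of nodes of length $n$ in zone $j$ with no prefix in $O_j$. By (15) and the semimeasure inequality,

$$\nu(Y_n)\le a_j-\nu(\{x\in O_j:|x|\le n\})\to0 .$$

An unstopped walk meets no heavy node. So by (18), the probability that the walk is tame, never stops and meets $Y_n$ is $O(\nu(Y_n))$. A walk that stays in zone $j$ meets $Y_n$ for all large $n$, so among tame unstopped walks this has probability zero.

Thus, with positive $Q$-probability, the sequence has no heavy prefix and passes through $G_j$ for every $j\ge i$. Since $Q$ is a countable mixture of conditionals of $P'$, this event has positive $P'$-probability too. Each member of $G_j$ ends in 11 and extends a member of $V_{t_j}$, and $t_j\ge j$. All members of the sets $V_t$ are sites, so those on the sequence satisfy $P\le L\nu$. This proves (iii). ∎
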